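# A Network-Independent Limit on Voltage Variation for Frequency Stability of Inverter-Interfaced Virtual Power Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary voltage control changes the coupling weights of the frequency loop of a virtual power plant. We ask how much voltage variation this loop tolerates on every network. The model is lossless and linear in the angles, with a common active-power filter constant $\tau_P$. Let the log-voltages be bounded, with variation at most $\ell+\kappa T$ on every interval of length $T$. We prove input-to-state stability on every connected network, for all droop gains, if $\kappa\tau_P<2/(1+e^\ell)$. For $\ell>0$, stability can fail if $\kappa\tau_P>\min\{1,14e^{-\ell}\}$. The criterion is therefore sharp as $\ell\downarrow0$, and sharp within a factor $7.5$ for all $\ell>0$ when no voltage band is prescribed. For voltage steps inside a $\pm5\%$ band, the critical network-independent dwell time lies between $0.1000\,\tau_P$ and $0.1027\,\tau_P$. The Lyapunov function is the matrix geometric mean of two energies.

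## I. The Virtual Power Plant Control Setup

We use the virtual power plant (VPP) model of Khatana, Chakraborty and Salapaka [1], [2]. It has $n\ge2$ grid-forming inverter-interfaced distributed generators (GFM-IIDGs) on a connected network, with

$$
\begin{aligned}
\dot\delta_i&=\omega_i,\qquad \tau_P\dot\omega_i=-(\omega_i-\omega_{\rm nom})-r_{\omega_i}P_i,\\
P_i&=G_{ii}V_i^2-\sum_{k\in N_i}B_{ik}V_iV_k(\delta_i-\delta_k)-P_i^{\rm gfl},\\
Q_i&=-B_{ii}V_i^2+\sum_{k\in N_i}B_{ik}V_iV_k .
\end{aligned}\tag{1}
$$

Here $r_{\omega_i}>0$, $B_{ik}=B_{ki}<0$ on lines, and $B_{ii}=B_i^{\rm sh}+\sum_{k\in N_i}B_{ik}$ with $B_i^{\rm sh}<0$.

Let $R_\omega:=\operatorname{diag}(r_{\omega_i})$, and let $L_V$ be the Laplacian with weights $|B_{ik}|V_iV_k$. Put $\Pi:=I-\mathbf 1\xi^\top$, where $\xi$ is the multiple of $R_\omega^{-1}\mathbf 1$ with $\xi^\top\mathbf 1=1$. The projected state $\tilde x=(\tilde\delta,\tilde\omega):=(\Pi\delta,\Pi\omega)$ obeys

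$$
\dot{\tilde\delta}=\tilde\omega,\qquad
\dot{\tilde\omega}=-\tfrac1{\tau_P}\big(R_\omega L_{V(t)}\tilde\delta+\tilde\omega\big)+\Pi d(t),\tag{2}
$$

where $d$ collects the terms that do not involve $\delta$ or $\omega$. We call (2) *input-to-state stable* (ISS) if there are $C,\lambda,\gamma>0$ such that

$$
\|\tilde x(t)\|\le Ce^{-\lambda t}\|\tilde x(0)\|+\gamma\sup_{0\le t'\le t}\|\Pi d(t')\|.\tag{3}
$$

The voltages are set by a sampled-data secondary controller. We take common parameters $\tilde\beta_V=1+\beta_V>0$, $\tilde\beta_Q=1+\beta_Q>0$ and $\tau_Q$, and exact consensus on the control signal $u$. With $c_i:=r_{V_i}\tilde\beta_Q/\tilde\beta_V>0$ and $q_i:=c_iQ_i^{\rm avg}$, the law of [1] reads

$$
V_i=V_{\rm nom}+u/\tilde\beta_V-q_i,\qquad \tau_Q\dot q_i=-q_i+c_iQ_i(V).\tag{4}
$$

At the sampling instant $t_s$, the controller projects the mean of the numbers $\tilde\beta_Q(V_{\rm nom}-V_i)-\beta_Vr_{V_i}Q_i^{\rm avg}$ onto the set

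$$
\{\zeta:\ |\zeta-u(t_s)+V_i(t_s)-V_{\rm nom}|\le V_\Delta\ \text{ for all } i\}.\tag{5}
$$

This is the constraint set of [1], rewritten using (4). Call the projection $x_s$. The signal $u$ is held for a time $\Delta_s$ and then ramped linearly to $x_s$ in a time $\Delta$, so $t_{s+1}=t_s+\Delta_s+\Delta$.

The proof of (3) in [1, Theorem 4] uses a constant Lyapunov matrix for a fixed $L_V$, so it covers constant voltages. Each secondary update, however, changes $L_V$. We therefore ask: *how often, and by how much, may the voltages be moved if (2) is to remain stable whatever the network and the droop gains?*

To treat holds, ramps and steps together, define

$$
\operatorname{Var}_{[a,b]}(V):=\sup\sum_j\max_i\Big|\ln\frac{V_i(a_{j+1})}{V_i(a_j)}\Big|,
$$

with the supremum over finite partitions $(a_j)$ of $[a,b]$. A signal is **$(\kappa,\ell)$-limited** if it takes values in some box $[V_-,V_+]^n$ with $V_->0$, and

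$$
\operatorname{Var}_{[a,b]}(V)\le \ell+\kappa(b-a)\qquad\text{for all }0\le a\le b.\tag{6}
$$

Thus $\kappa$ is a mean slew rate and $\ell$ is a burst allowance. Let $\kappa^\star(\ell)$ be the supremum of the rates for which (2) is ISS for all connected networks, all droop gains and all $(\kappa,\ell)$-limited signals. Theorems 1 and 2 give

$$
\boxed{\ \frac{2}{1+e^{\ell}}\ \le\ \tau_P\,\kappa^\star(\ell)\ \le\ \min\{1,\,14e^{-\ell}\}\qquad(\ell>0).\ }\tag{7}
$$

Theorem 3 shows that exponential dependence on $\ell$ persists in arbitrarily narrow voltage bands. Theorem 4 gives a safe sampling period for (4)–(5) under voltage and loading bounds.

Conditions of the form (6) come from average dwell-time theory [3] and its total-variation version [4]. There the admissible rate does not depend on the burst allowance, but it depends on the frozen-time stability margin, which can be arbitrarily small in (2). Theorem 3 shows that no positive burst-independent rate works for all networks.

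Pointwise bounds on the derivative of the stiffness are classical for second-order equations [5]–[7]. The case $\ell=0$ of Theorem 1 is of this kind and is not claimed as new. Instability under square-wave stiffness goes back to Meissner [8], and parametric resonance under periodic network coupling is studied in [9], [10].

We borrow clock-dependent Lyapunov functions (see [11]), the backlog of a rate-limited flow [12], and the matrix geometric mean [13], [14]. To our knowledge, the bounds (7) and the Lyapunov function behind them are new.

## II. Stability Analysis

In all proofs, time is measured in units of $\tau_P$. Put $z:=R_\omega^{-1/2}\tilde\delta$, which lies in the fixed subspace $(R_\omega^{-1/2}\mathbf 1)^\perp$. On this subspace the unforced system (2) becomes

$$
\dot z=v,\qquad \dot v=-v-K(t)z,\qquad K:=\tau_PR_\omega^{1/2}L_VR_\omega^{1/2}.\tag{8}
$$

Let $\lambda_2$ be the least positive eigenvalue of $R_\omega L_{\mathbf 1}$. Then $K\succeq\underline kI$, where $\underline k:=\tau_P\lambda_2V_-^2$. Comparing the line weights one at a time gives

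$$
e^{-2\sigma}K(a)\preceq K(b)\preceq e^{2\sigma}K(a),\qquad \sigma=\operatorname{Var}_{[a,b]}(V).\tag{9}
$$

### A. Analysis of the Frequency Loop under Varying Voltages

A voltage step of size $\sigma$ can multiply the energy $z^\top Kz+\|v\|^2$ by $e^{2\sigma}$. It multiplies the action $z^\top K^{1/2}z+v^\top K^{-1/2}v$, the classical adiabatic invariant, by at most $e^\sigma$. We need a function that behaves like the action on fast modes and still decreases on overdamped ones.

For $m>0$, define

$$
F(K,m):=\begin{bmatrix}I&0\\0&mK^{-1}\end{bmatrix}\ \#\ \begin{bmatrix}I+mK&I\\I&I\end{bmatrix},
\qquad
W:=\begin{bmatrix}z\\v\end{bmatrix}^{\!\top}\!F(K,m)\begin{bmatrix}z\\v\end{bmatrix},\tag{10}
$$

where $\#$ is the geometric mean recalled in Section II-C. The scalar $m$ will record the unused burst allowance.

**Theorem 1.** *Let $\kappa,\ell\ge0$ satisfy $\vartheta:=\kappa\tau_P(1+e^\ell)/2<1$. Then (2) is ISS for every connected network, all droop gains and every $(\kappa,\ell)$-limited signal. In (3) one may take*

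$$
\lambda=\frac{1-\vartheta}{\tau_P\,(1+2\cosh\ell+1/\underline k)},
$$

*and $C,\gamma$ depend on the signal only through $\kappa,\ell,V_-,V_+$.*

*Proof.*

**Step 1: Reduction to Lipschitz signals.** Replace $\ln V(t)$ by its average over $[t,t+h]$. The new signal is Lipschitz and stays in the same box. It satisfies (6), because variation is a convex functional of $\ln V$. As $h\to0$, it converges to $V$ almost everywhere, so the transition matrices of (8) converge. The estimates below do not depend on $h$. We may therefore assume that $V$ is Lipschitz.

**Step 2: Choice of $m$.** Define the Lipschitz functions

$$
b(t):=\max_{0\le a\le t}\big\{\operatorname{Var}_{[a,t]}(V)-\kappa(t-a)\big\},\qquad m(t):=e^{\ell-2b(t)} .
$$

By (6), $0\le b\le\ell$, so $e^{-\ell}\le m\le e^\ell$.

Fix $t\ge0$ and $h>0$, and let $\sigma:=\operatorname{Var}_{[t,t+h]}(V)$. Additivity of the variation gives $b(t+h)\ge b(t)+\sigma-\kappa h$. Hence

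$$
m(t+h)\le e^{-2\sigma}m',\qquad m':=e^{2\kappa h}m(t).
$$

**Step 3: Effect of the voltage variation.** Combining this with (9),

$$
m(t+h)K(t+h)\preceq m'K(t),\qquad m(t+h)K(t+h)^{-1}\preceq m'K(t)^{-1}.
$$

The geometric mean is monotone in both arguments, so

$$
F\big(K(t+h),m(t+h)\big)\preceq F\big(K(t),m'\big).
$$

This does not require $K(t)$ and $K(t+h)$ to commute. Subtract $F(K(t),m(t))$, divide by $h$ and let $h\downarrow0$. For almost every $t$,

$$
\tfrac{d}{dt}F(K(t),m(t))\preceq2\kappa m\,\partial_mF(K,m).\tag{11}
$$

**Step 4: Decay.** Let $\mathcal D\ge0$ be the quadratic form in Lemma 1. With $K$ and $m$ frozen, $\dot W=-2\mathcal D$. By (11) and Lemma 2, the full derivative satisfies

$$
\dot W\le-2\mathcal D+\kappa(1+e^\ell)\mathcal D
\le-\frac{2(1-\vartheta)}{1+2\cosh\ell+1/\underline k}\,W .
$$

The pair $(K,m)$ stays in a compact set on which $F$ is continuous and positive definite. Thus the transition matrix of (2) from any time $a$ to $t\ge a$ has norm at most $Ce^{-\lambda(t-a)}$. Variation of constants gives (3). ∎

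We next show that neither the limiting constant $1$ nor the order $e^{-\ell}$ can be improved.

**Theorem 2.** *Let $\ell>0$ and $\kappa\tau_P>\min\{1,14e^{-\ell}\}$. On every connected network there is a smooth, periodic, $(\kappa,\ell)$-limited signal for which the unforced system (2) has an exponentially growing solution.*

*Proof.* Take $V=g(t)\mathbf 1$. The mode of (8) belonging to $\lambda_2$ satisfies

$$
\ddot z+\dot z+k(t)z=0,\qquad k=\tau_P\lambda_2g^2.\tag{12}
$$

Any positive $k$ can be realized in this way, and the variation of $V$ is half that of $\ln k$. Mollifying $\ln g$ preserves (6) and changes the monodromy matrix arbitrarily little. It therefore suffices to find a piecewise continuous example.

**Step 1: The case $\kappa>1$.** Apply Lemma 3 with $T=\ell/\kappa$ and $\rho=e^\ell$. The resulting unstable signal has steps of size less than $\ell$, spaced $T$ apart. It satisfies (6).

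**Step 2: A signal for $\kappa>14e^{-\ell}$.** Put $\nu=5/2$, $h=\pi/10$ and $k_1=\nu^2+\frac14=13/2$. For large $L$, let $k$ be even and $P$-periodic, with $P/2=h+L+\ell/(2\kappa)$ and

$$
k(t)=\begin{cases}
k_1,&0\le t\le h,\\
k_1\exp\big(-\ell-2\kappa\min\{t-h,L\}\big),&h<t\le P/2 .
\end{cases}
$$

The function $\operatorname{Var}_{[0,t]}(V)-\kappa t$ rises by $\ell/2$ at each of the two jumps in a period, and is nonincreasing elsewhere. Between successive pairs of jumps it falls by $\ell$, while $k$ is at its minimum. Hence (6) holds.

**Step 3: The monodromy trace.** Use the coordinates $(z,p)$, where $p=\dot z+z/2$. Let $\Phi$ be the transition matrix from $-P/2$ to $-h$, and put $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

The function $e^{t/2}z$ solves an undamped equation with an even coefficient. By time reversal, the transition matrix from $h$ to $P/2$ is $J\Phi^\top J$. By (17), the transition matrix from $-h$ to $h$ is

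$$
H=e^{-h}\begin{bmatrix}0&1/\nu\\-\nu&0\end{bmatrix}.
$$

Write $J=e_+e_+^\top-e_-e_-^\top$ with $e_\pm=(1,\pm\frac12)^\top$. The monodromy matrix $M=J\Phi^\top JH\Phi$ then satisfies

$$
\operatorname{tr}M=G(\Phi e_+)-G(\Phi e_-),\qquad G(z,p):=e^{-h}\big(p^2/\nu-\nu z^2\big).\tag{13}
$$

**Step 4: The limit $L\to\infty$.** Put $y=z+\dot z$, so that $\dot y=-kz$ and $\dot z=y-z$. Let $\epsilon:=\int_{-P/2}^{-h}k\,dt$. It tends to $k_1e^{-\ell}/(2\kappa)<13/56$.

The vector $e_+$ corresponds to $(z,y)=(1,1)$. As long as $z>0$, we have $\dot z\le0$, and hence $1-\epsilon\le y\le z\le1$. These bounds therefore persist up to time $-h$, where $z\ge1-\epsilon$ and $|p|\le z/2$.

The vector $e_-$ corresponds to $(z,y)=(1,0)$. Along this solution $|z(t)|\le e^{-(t+P/2)}+\sup|y|$, so

$$
(1-\epsilon)\sup|y|\le\int_{-P/2}^{-h}k(t)e^{-(t+P/2)}dt .
$$

The right side tends to zero by dominated convergence. Thus $\Phi e_-\to0$, and (13) gives

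$$
\limsup_{L\to\infty}\operatorname{tr}M\le-e^{-\pi/10}\cdot\tfrac{12}{5}\cdot\big(\tfrac{43}{56}\big)^2<-1.03 .
$$

Since $\det M=e^{-P}\to0$, the matrix $M$ has an eigenvalue below $-1$ for large $L$. ∎

Theorems 1 and 2 prove (7). For signals made of holds and steps, the same Lyapunov function gives a tighter estimate.

**Corollary 1.** *Let $\rho>1$. Consider piecewise constant voltages, bounded above and away from zero, whose jumps are at least $T$ apart and change each $V_i$ by a factor in $[1/\rho,\rho]$. If*

$$
T>\tfrac12\tau_P(\ln\rho+\rho-1),
$$

*then (2) is ISS on every connected network. If $T<\tau_P\ln\rho$, some such signal with $V_+/V_-<\rho$ destabilizes (2).*

*Proof.* Put $\vartheta=(\ln\rho+\rho-1)/(2T)<1$. Start with $m=\rho$. At each jump reset $m$ to $1/\rho$, and then let

$$
\dot m=\frac{4\vartheta m}{1+\max\{m,1/m\}}
$$

until $m=\rho$. This takes exactly time $T$.

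Neither $mK$ nor $mK^{-1}$ increases at a jump, so $W$ does not increase there. Between jumps, Lemmas 1 and 2 give $\dot W\le-2(1-\vartheta)\mathcal D$. ISS follows as in Theorem 1. The second claim is Lemma 3. ∎

A $\pm5\%$ band has $\rho=21/19$, which gives the dwell times in the abstract. Rescaling the droop gains places the unstable example at nominal voltage.

The large-burst signal in Theorem 2 sweeps a wide voltage range. The next result shows that bursts also matter in a narrow band, and that the loss requires modes that are overdamped or close to it.

**Theorem 3.**

*(i) If $\underline k>1/4$ and $\kappa\tau_P<1-1/(4\underline k)$, then (2) is ISS for every $(\kappa,\ell)$-limited signal, whatever $\ell$ is.*

*(ii) For every $\rho>1$ there is $C_\rho$ with the following property. For all sufficiently large $\ell$, some three-bus network is destabilized by a $(\kappa,\ell)$-limited signal with $V_+/V_-\le\rho$ and $\kappa\tau_P\le C_\rho\,\ell^3e^{-\ell/2}$.*

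*Proof.*

**Step 1: Part (i).** As before, assume that $V$ is Lipschitz. Put

$$
A=K-\tfrac14I,\qquad p=v+\tfrac z2,\qquad \chi=\frac{\underline k}{\underline k-1/4},\qquad \Theta(t)=\operatorname{Var}_{[0,t]}(V).
$$

For frozen $K$, the function $E=z^\top A^{1/2}z+p^\top A^{-1/2}p$ satisfies $\dot E=-E$. By (9), $\pm\dot A\preceq2\chi\dot\Theta A$. Operator monotonicity of the square root then gives $\dot E\le(\chi\dot\Theta-1)E$. Hence $E(t)\le e^{\chi\ell-(1-\chi\kappa)(t-a)}E(a)$ for $t\ge a$, which proves (i).

**Step 2: The network for part (ii).** Fix $\theta>1$ and $\alpha\in(0,1)$ with $\theta(1+\alpha)/(1-\alpha)\le\rho$. Let $N$ be a large even integer, and put $k_N=N^2+\frac14$. Take the path $1$–$2$–$3$ with $B_{12}=B_{23}=-1$, and set

$$
\tau_Pr_\omega=\big(\varepsilon,\ \tfrac12(k_N-\varepsilon),\ \varepsilon\big),\qquad V=g(t)\,\big(1+a(t),\ 1,\ 1-a(t)\big).
$$

In the coordinates $X=(\delta_1-\delta_3)/2$ and $Z=\delta_2-(\delta_1+\delta_3)/2$, the unforced dynamics are

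$$
\ddot X+\dot X=-\varepsilon g^2(X-aZ),\qquad \ddot Z+\dot Z=-k_Ng^2(Z-aX).\tag{14}
$$

Define $g_+\in(1,\theta)$ by $k_Ng_+^2=\theta^2N^2+\frac14$. One period $P$ of the signal has four phases, with $(g,a)=(1,0)$ unless stated otherwise:

1. $a=\alpha$ for a time $\pi/N$.
2. $N$ cycles, each with $g=g_+$ for a time $\pi/(2\theta N)$ and then $g=1$ for a time $\pi/(2N)$.
3. $a=\alpha$ for a time $\pi/(2N)$.
4. A rest of length $\theta^N/N^2$.

**Step 3: Response of the fast mode.** Set $X\equiv1$ and start from $Z=\dot Z=0$. By (17), phase 1 ends with $\dot Z=0$ and $Z\in[\alpha,2\alpha]$.

Put $p=\dot Z+Z/2$. Apart from the damping factor $e^{-t/2}$, each cycle maps $(Z,p)$ to $-(\theta Z,p/\theta)$. Phase 2 lasts less than $\pi$, so it ends with $Z=Z_2\ge\alpha e^{-\pi/2}\theta^N$ and $|p|\le\alpha$. With time restarted at the beginning of phase 3, we have $Z=e^{-t/2}Z_2\cos Nt+O(1)$ during that phase. Therefore

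$$
\int_0^Pg^2aZ\,dt\ge c\,\theta^N/N
$$

for large $N$, with $c>0$ independent of $N$.

Phases 1–3 amplify homogeneous solutions by at most $\theta^N$ times a fixed power of $N$. Phase 4 multiplies them by $O(N)\exp(-\theta^N/(2N^2))$. So the $Z$-equation is exponentially stable, and its periodic solution $Z^0$ differs from the solution above by $o(1)$, uniformly on $[0,P]$. Since $\int_0^Pg^2dt=O(\theta^N/N^2)$, for large $N$ we obtain

$$
\mathcal I:=\int_0^Pg^2(aZ^0-1)\,dt>0 .
$$

**Step 4: Instability.** Fix such an $N$. At $\varepsilon=0$, system (14) is block triangular. It has the simple Floquet multiplier $1$, with solution $(X,Z)=(1,Z^0)$.

For small $\varepsilon>0$, this multiplier continues to a real multiplier $\mu_\varepsilon$. Normalize its solution by $X(0)+\dot X(0)=1$. Integrating the first equation of (14) over a period gives $\mu_\varepsilon-1=\varepsilon(\mathcal I+o(1))>0$.

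The variation in one period is at most $\ell_N:=2N\ln\theta-4\ln(1-\alpha)$. The signal is thus $(\ell_N/P,\ell_N)$-limited, with $P\ge\theta^N/N^2$. Taking the largest even $N$ with $\ell_N\le\ell$ proves (ii). ∎

Within a fixed band, the critical rate therefore decays exponentially in $\ell$, with exponent between $1/2$ and $1$. We do not determine that exponent, nor the exact value of $\kappa^\star(\ell)$ in (7).

### B. Analysis of the Sampled-Data Voltage Loop

We now apply Theorem 1 to the voltages generated by (4)–(5). In the model (1), these do not depend on the angles. Let $T:=\Delta+\inf_s\Delta_s$.

We consider trajectories on which (5) is nonempty at every sample and, for all $i$ and $t\ge0$,

$$
|V_i-V_{\rm nom}|\le R_V<V_{\rm nom},\qquad c_i\Big|\frac{Q_i}{V_i}+|B_i^{\rm sh}|V_i\Big|\le\eta<1.\tag{15}
$$

These bounds are hypotheses. Each involves only quantities at a single bus.

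**Theorem 4.** *(i) Put*

$$
\varrho:=\frac{V_\Delta+R_V}{\tilde\beta_V(1-\eta)(V_{\rm nom}-R_V)} .
$$

*On every connected network, (2) is ISS along each such trajectory if*

$$
T>\tfrac12\,\tau_P\,\varrho\,\big(1+e^{\varrho(1-\Delta/T)}\big).\tag{16}
$$

*(ii) Let $\beta_V=0$, $\beta_Q>0$, $\eta\in(0,1)$ and $0<T<\tau_P\ln\frac{V_{\rm nom}+R_V}{V_{\rm nom}-R_V}$. There are a two-bus VPP, parameters $V_\Delta<R_V$ and $\Delta>0$, and such a trajectory with constant sampling period $T$, along which the unforced system (2) has an exponentially growing solution.*

*Proof.*

**Step 1: Variation of $u$.** By (5) and (15), $|x_s-u(t_s)|\le V_\Delta+R_V$.

An interval of length $D$ that meets $j$ ramps spends at most $\min\{j\Delta,\ D-(j-1)(T-\Delta)\}$ in them. Averaging these two bounds with weights $1-\Delta/T$ and $\Delta/T$ eliminates $j$. This gives

$$
\int_a^{a+D}|\dot u|\,dt\le(V_\Delta+R_V)\Big(1-\frac\Delta T+\frac DT\Big).
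$$

**Step 2: Variation of $V$.** Put $w=\dot q$ and $\mathcal J=\operatorname{diag}(c_i)\,\partial Q/\partial V$. Differentiating (4),

$$
\tau_Q\dot w=-w-\mathcal Jw+\mathcal J\mathbf 1\,\dot u/\tilde\beta_V .
$$

The off-diagonal entries of $\mathcal J$ are nonpositive. Its row sums are $c_i(Q_i/V_i+|B_i^{\rm sh}|V_i)$, which lie in $[-\eta,\eta]$. Evaluating at a component of largest modulus gives, almost everywhere,

$$
\tau_Q\tfrac d{dt}\|w\|_\infty\le-(1-\eta)\|w\|_\infty+\eta|\dot u|/\tilde\beta_V .
$$

Let $\phi$ be the exponential probability density of rate $(1-\eta)/\tau_Q$, and extend $\dot u$ by zero to negative times. Then

$$
\|\dot V\|_\infty\le\frac1{\tilde\beta_V}\Big(|\dot u|+\frac{\eta}{1-\eta}\,\phi*|\dot u|\Big)+\|w(0)\|_\infty e^{-(1-\eta)t/\tau_Q}.
$$

Convolution with $\phi$ preserves the bound of Step 1. Hence, for any $\kappa>\varrho/T$, the signal $V$ is $(\kappa,\varrho(1-\Delta/T))$-limited after a finite time. By (16), $\kappa$ can be chosen so that Theorem 1 applies from that time on. The initial interval affects only $C$ and $\gamma$. This proves (i).

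**Step 3: A self-generated voltage oscillation.** Take $k_\pm$ from Lemma 3 with $\rho=(V_{\rm nom}+R_V)/(V_{\rm nom}-R_V)$. On two identical buses, choose $V_\Delta<R_V$ and the frequency droop gain so that $\tau_P\lambda_2(V_{\rm nom}\pm V_\Delta)^2=k_\pm$.

Start from $q_1=q_2=0$ and $u=V_\Delta$. The two voltages remain equal, and $\tau_Q\dot q=-q+c|B^{\rm sh}|V^2$. Put $\varepsilon:=c|B^{\rm sh}|(V_{\rm nom}+R_V)^2$. Take the shunts so small that

$$
V_\Delta+2\varepsilon<R_V,\qquad \tilde\beta_Q(V_\Delta-2\varepsilon)>V_\Delta+\varepsilon,\qquad 2\varepsilon\le\eta(V_{\rm nom}+R_V).
$$

Suppose that $0\le q(t_s)\le\varepsilon$ and $|u(t_s)-(-1)^sV_\Delta|\le\varepsilon$. The set (5) is then $[q(t_s)-V_\Delta,\ q(t_s)+V_\Delta]$. The point $\tilde\beta_Q(V_{\rm nom}-V)$ lies outside it, and $x_s=q(t_s)-(-1)^sV_\Delta$.

On the next sampling interval $|u|\le V_\Delta+\varepsilon$, so $q$ stays in $[0,\varepsilon]$. By induction, (15) holds for all time. Outside the ramps, $V$ is within $2\varepsilon$ of the square wave with levels $V_{\rm nom}\pm V_\Delta$.

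**Step 4: Instability.** As $\varepsilon,\Delta\to0$, the transition matrices of (12) over $[2jT,2(j+1)T]$ converge, uniformly in $j$, to the diagonal matrix of Lemma 3. Every sufficiently close matrix maps the cone $\{|p|\le|z|\}$ into itself and multiplies $|z|$ by at least a fixed factor greater than one. This proves (ii). ∎

For $\beta_V=0$ and $V_\Delta\le R_V$, the largest value of the bound (16) and the bound in (ii) are both asymptotic to $2\tau_PR_V/V_{\rm nom}$ as $R_V,\eta\to0$.

The tuning in (ii) is not one of the two singled out in [1, Theorem 3]. It does satisfy the stated hypotheses of [1, Theorem 4]. That theorem therefore needs a further condition, such as (15)–(16), when the voltages vary.

### C. Supporting Results

For positive definite $A$ and $B$, the geometric mean $A\#B$ is the unique positive definite solution $Y$ of $YA^{-1}Y=B$. If $A\preceq A'$ and $B\preceq B'$, then $A\#B\preceq A'\#B'$ [13], [14, Sec. 4.1]. Taking $A=A'=I$ gives the operator monotonicity of the square root.

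**Lemma 1.** *Let $(z_j,v_j)$ be the coordinates of $(z,v)$ in an orthonormal eigenbasis of $K$, with eigenvalues $k_j$. For one mode, put*

$$
S:=1+\frac{(1+m)^2k}{m},\qquad \mathcal N:=(z+v)^2+kz^2+m(v^2+kz^2).
$$

*Then $W=\sum_jS_j^{-1/2}\mathcal N_j$. For constant $K$ and $m$, solutions of (8) satisfy $\dot W=-2\mathcal D$, where*

$$
\mathcal D:=\sum_jS_j^{-1/2}\big(k_jz_j^2+mv_j^2\big).
$$

*Proof.* In this basis both matrices in (10) split into $2\times2$ blocks. The form $\mathcal N$ has the positive definite matrix

$$
Y=\begin{bmatrix}1+(1+m)k&1\\1&1+m\end{bmatrix},
\qquad\text{and}\qquad
Y\begin{bmatrix}1&0\\0&k/m\end{bmatrix}Y=S\begin{bmatrix}1+mk&1\\1&1\end{bmatrix}.
$$

So the corresponding block of $F$ is $S^{-1/2}Y$. Along (8), the derivative of $(z+v)^2+kz^2$ is $-2kz^2$, and that of $v^2+kz^2$ is $-2v^2$. ∎

**Lemma 2.** *For $K\succeq\underline kI$ and $m>0$,*

$$
2m\,\partial_mW\le\big(1+\max\{m,1/m\}\big)\mathcal D,\qquad
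W\le\big(1+m+1/m+1/\underline k\big)\mathcal D .
$$

*Proof.* It suffices to treat one mode. Since $m\,\partial_mS=(m^2-1)k/m$,

$$
S^{1/2}\,2m\,\partial_m\big(S^{-1/2}\mathcal N\big)=2m(v^2+kz^2)-(m-1)U=:\mathcal E,
\qquad U:=\frac{(1+m)k}{mS}\,\mathcal N .
$$

Completing the square in $\mathcal N$ gives

$$
U=kz^2+\Big(1-\frac1S\Big)\Big(v+\frac z{1+m}\Big)^2 .
$$

By the Cauchy–Schwarz inequality, $(1-1/S)(a+b)^2\le a^2+(S-1)b^2$. Hence

$$
kz^2\le U\le v^2+(1+1/m)kz^2 .
$$

If $m\ge1$, the lower bound on $U$ gives

$$
\mathcal E\le(1+m)kz^2+2mv^2\le(1+m)(kz^2+mv^2).
$$

If $m\le1$, the upper bound gives

$$
\mathcal E\le(m+1/m)kz^2+(1+m)v^2\le(1+1/m)(kz^2+mv^2).
$$

This proves the first inequality. The second follows from $(z+v)^2\le(1/k+1/m)(kz^2+mv^2)$. ∎

**Lemma 3.** *Let $0<T<\ln\rho$. There are $k_+>k_->0$ with $k_+/k_-<\rho^2$ and the following property. If $k(t)$ equals $k_+$ and $k_-$ alternately, each for a time $T$, then (12) has a diagonal monodromy matrix in the coordinates $(z,p)$, $p=\dot z+z/2$. Its entries satisfy $|\mu_1|>1>|\mu_2|$.*

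*Proof.* For constant $k=\nu^2+\frac14$, the transition matrix of (12) is

$$
e^{-t/2}\begin{bmatrix}\cos\nu t&\nu^{-1}\sin\nu t\\-\nu\sin\nu t&\cos\nu t\end{bmatrix}.\tag{17}
$$

Choose odd positive integers $j_\pm$ with $e^T<j_+/j_-<\rho$. Put $\nu_\pm=j_\pm\pi/(2T)$ and $k_\pm=\nu_\pm^2+\frac14$. Then $k_+/k_-<(j_+/j_-)^2<\rho^2$. By (17), the monodromy matrix is $\pm e^{-T}\operatorname{diag}(j_+/j_-,\ j_-/j_+)$. ∎
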